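\documentclass[review,11pt,authoryear]{elsarticle}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{frontmatter}

\title{How close to the core can a truthful auction of network capacity get?}
\author{Claude}
\date{Autonomous unpublished manuscript}

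\begin{abstract}
We study auctions of network capacity with origin--destination bids and
possibly dedicated sources. An outcome is \emph{$\alpha$-core-stable} if no
payoff is negative and every coalition containing the auctioneer receives at
least $1/\alpha$ of the welfare it could attain alone. The
Vickrey--Clarke--Groves (VCG) auction has no such guarantee for any finite
$\alpha$. Suppose that the network has $m$ arcs, that opposite flows are not
netted, and that no bidder has use for more than a $1/B$ share of any arc,
where $B=1$ is no restriction. We add bidder caps and one piecewise-linear
constraint to the winner-determination problem. VCG payments for the resulting
linear program give a deterministic, dominant-strategy truthful auction with
$\alpha=1+O(\sqrt{\ln m/B})$, whatever the number of bidders. For sufficiently
large $m\ge B^8$ this order is optimal, even among randomised Bayesian
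incentive compatible mechanisms. If $B\ge2\eps^{-3}\ln m$ and $\eps\le1/10$, a
variant of the auction also collects a $1-6\eps$ fraction of the revenue of
dual (nodal) pricing. In contrast, if opposite flows are netted and transfer
costs are charged on the net flow, no dominant-strategy mechanism guarantees a
finite $\alpha$, even on one pipe with arbitrarily small bidders.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\subsection{Motivation and background}

A regulator who auctions pipeline capacity would like the auction to have two
properties. Shippers should have no reason to misstate their values, and no
group of shippers should be able to offer the seller a deal that all parties to
it prefer. The first property is dominant-strategy incentive compatibility
(DSIC), and the second is core stability.

\citet{CC2026} study both properties for an origin--destination (OD) bidding
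language, in which the mechanism does the routing by linear programming. They
show that the Vickrey--Clarke--Groves (VCG) auction has both when sources are
open and uniformly priced and bidders are indifferent between them. With
dedicated sources or inlet-specific caps, VCG can leave the core. For that case
they propose dual (nodal) pricing, which is core-stable but not DSIC.

Exact truthfulness and exact stability are indeed incompatible
\citep{OS2010,GL2016}. The impossibility does not say how much stability has to
be given up, and that amount determines whether truthfulness is worth
abandoning. VCG itself suggests that everything is lost: it can raise no
revenue while rejecting bids worth half of the welfare, however small the
bidders are (Example~\ref{ex:vcg}). We show that a different truthful auction
does far better, and we determine the order of the best possible guarantee on
large networks.

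\subsection{Contributions}

Call an outcome \emph{$\alpha$-core-stable} if no payoff is negative and every
coalition containing the auctioneer receives at least $1/\alpha$ of its
stand-alone welfare. Call a bidder \emph{$B$-small} if it has no use for more
than a $1/B$ share of any arc. Every bidder is $1$-small. Let $\alpha^*(m,B)$
be the best factor that DSIC mechanisms can guarantee for $B$-small bidders on
all networks with at most $m$ arcs, when the two directions of a pipe are
booked separately. Our main result (Corollary~\ref{cor:main}) is that
\begin{equation}\label{eq:main}
  \alpha^*(m,B)=1+\Theta\Bigl(\sqrt{\tfrac{\ln m}{B}}\Bigr)
  \qquad\text{for all } m\ge\max\{m_0,B^8\},
\end{equation}
where $m_0$ is an absolute constant. The upper bound holds for all $m\ge2$ and
all $B$. For unrestricted bidders the optimal factor is therefore
$\Theta(\sqrt{\ln m})$, and a factor $1+O(\eps)$ is attainable as soon as
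$B\ge\eps^{-2}\ln m$. The individual results are as follows. The first three
assume separate booking of the two directions.

\begin{enumerate}[leftmargin=1.6em]
\item \textbf{The tiered auction (Section~\ref{sec:auction}).} We cut the
capacity of each arc into tiers with geometrically increasing weights, bound
the total weight sold in the whole network, cap each bidder's shares, and
charge VCG payments. The auction is deterministic and DSIC, and it is cleared
by linear programming. It attains the upper bound in \eqref{eq:main} at every
profile of $B$-small bidders, with no assumption on their number, their values
or their access to sources (Theorem~\ref{thm:upper}).

\item \textbf{Revenue and indivisible routes
(Sections~\ref{subsec:revenue}--\ref{subsec:indiv}).} Let $\eps\le1/10$. If
$B\ge2\eps^{-3}\ln m$, one DSIC auction delivers a $1-6\eps$ fraction of the
optimal welfare, of every coalition's value, and of the revenue of dual pricing
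(Theorem~\ref{thm:revenue}). A stability factor of $1/(1-8\eps)$ is also
attainable, with truthfulness and stability in expectation, in combinatorial
auctions that have $B\ge2\eps^{-2}\ln(m/\eps)$ copies of each good and bidders
who want at most one copy of each (Corollary~\ref{cor:indiv}).

\item \textbf{A matching lower bound (Section~\ref{sec:lower}).} For
$m\ge\max\{m_0,B^8\}$, randomisation, Bayesian incentive compatibility and
knowledge of the value distribution do not improve the order
(Theorem~\ref{thm:lower}). The hard networks have zero costs, and each bidder
has one licence and one route.

\item \textbf{Netting (Section~\ref{sec:netting}).} If transfer costs are
charged on net flows, no DSIC mechanism guarantees a finite factor, for any $B$
(Proposition~\ref{prop:netting}).
\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:prelim} give the model and the solution
concepts. Section~\ref{sec:discussion} discusses the scope of the results, and
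Section~\ref{sec:conclusion} lists open questions.

\subsection{Related work}\label{sec:related}

Our model is that of \citet{CC2026}, which grew out of the convex combinatorial
auction of \citet{Csercsik2022}. The literature on core-selecting auctions
\citep{AM2002,DM2008} keeps exact stability and relaxes incentives. Both can be
kept under additional structure, as in the series-parallel capacity-sharing
markets with homogeneous disutilities of \citet{Amin2023}, or when the designer
knows enough about the bidders' types \citep{PBS2025}.

The closest work keeps truthfulness and approximates the core. \citet{GKP2015}
call a truthful auction $c$-core-competitive if it earns $1/c$ of the minimum
core revenue. For a market with $k$ slots for text advertisements or one image,
they obtain $c=O(\ln\ln k)$ with randomisation and $c=O(\sqrt{\ln k})$ without
it. \citet{MT2019} obtain a randomised guarantee for binary single-parameter
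auctions that is logarithmic in the number of bidders, and \citet{MV2007} give
a related logarithmic revenue guarantee for combinatorial auctions. VCG
utilities dominate the utilities at every core point. Hence an even lottery
between VCG and an individually rational $c$-core-competitive auction is
$2c$-core-stable in expectation. This route is randomised and does not give
factors close to $1$. Our guarantee is deterministic, covers multi-parameter
bids, is independent of the number of bidders, and tends to $1$ as bidders
become small. We claim core-competitiveness only under the hypothesis of
Theorem~\ref{thm:revenue}. \citet{HY2015} study incentive compatible auctions
that minimise the deviation from the core in a stylised environment. We know of
no earlier bound of the form \eqref{eq:main}, in either direction.

In large markets, competitive mechanisms are approximately truthful under
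regularity or distributional assumptions \citep{RP1976,AB2019}, and there are
strategy-proof mechanisms that are approximately Walrasian
\citep{Kovalenkov2002}. Here truthfulness and feasibility are exact, and the
guarantee includes profiles at which the dual prices are degenerate.

Several of our tools are standard. Running VCG over a fixed restricted range
preserves truthfulness \citep{NR2007}, and withholding supply to raise revenue
is the idea behind \citet{RTY2012}. Exponential congestion weights are familiar
from online routing \citep{AAP1993}, posted-price auctions \citep{BGN2003} and
the smoothing of a maximum \citep{Nesterov2005}. The rounding in
Corollary~\ref{cor:indiv} follows \citet{APTT2004} and \citet{LS2011}. The
lower bound uses the virtual values of \citet{Myerson1981} and unique-path
graphs of the kind built by \citet{Hesse2003}.
Proposition~\ref{prop:netting} embeds bilateral trade \citep{MS1983} in a pipe,
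and its argument is a form of the known impossibility of truthfully
approximating gains from trade in the worst case \citep[see][]{BD2021}.

\section{Network model}\label{sec:model}

The network is a directed graph with arc set $E$, and $m\ge2$ is an upper bound
on $|E|$. Arc $e$ has capacity $\bar q_e>0$ and unit transfer cost
$c^t_e\ge0$. A pipe consists of two opposite arcs, and arcs of capacity zero
are deleted. Except in Section~\ref{sec:netting} we use the
\emph{directed-arc convention}: capacities and costs apply to the gross flow on
each arc.

Each bidder $i$ in a finite set $I$ has a sink, a total cap $Q_i$ and a finite
set of licences. Licence $b$ names an inlet $o_b$, a maximum quantity $q_b$ and
a unit value $v_b\ge0$. Accepted quantities $d_b\in[0,q_b]$ with
$\sum_b d_b\le Q_i$ are carried by a flow $f_i$ from the inlets to the sink.
Their \emph{net value} is
\[
  \sum_b\,(v_b-c^s_{o_b,i})\,d_b-\sum_{e\in E}c^t_e f_{i,e},
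\]
where $c^s_{o,i}\ge0$ is the price of source $o$ for bidder $i$. Licences and
caps are private information. A bidder can freely dispose of unwanted gas.

We measure holdings as shares of capacity. For a \emph{bundle} $x\in\Rp^E$, let
$W_i(x)$ be the largest net value that $i$ can obtain with
$f_{i,e}\le x_e\bar q_e$ for all $e$. This is the value of a feasible and
bounded linear program as a function of its right-hand side. So $W_i$ is
continuous, concave, nondecreasing and nonnegative, and in particular
\begin{equation}\label{eq:scale}
  W_i(tx)\ge t\,W_i(x)\qquad(0\le t\le1).
\end{equation}
Write $\one$ for the all-ones vector. The winner-determination problem (WDP) of
\citet{CC2026} for a coalition $S\subseteq I$ has the value
\begin{equation}\label{eq:wdp}
  w(S)=\max\Bigl\{\sum_{i\in S}W_i(z_i):\ z_i\ge0,\
        \sum_{i\in S}z_i\le\one\Bigr\}.
\end{equation}

\begin{definition}[Bidder size]\label{def:small}
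Let $B\ge1$ be an integer. Bidder $i$ is \emph{$B$-small} if
$W_i(x)=W_i(\min\{x,\one/B\})$ for all $x\in[0,1]^E$, where the minimum is
taken componentwise.
\end{definition}

Every bidder is $1$-small. A bidder with $Q_i\le\bar q_e/B$ for all $e$ is
$B$-small, because an optimal flow can be chosen without cycles. If all bidders
are $B$-small, then \eqref{eq:wdp} has an optimum with $z_i\le\one/B$ for all
$i$.

\section{Preliminaries: approximate core and VCG}\label{sec:prelim}

A mechanism maps the bids to a feasible allocation and \emph{capacity charges}
$p_i$. Source and transfer costs go to third parties. The payoff $u_i$ of
bidder $i$ is its net value minus $p_i$, and the auctioneer's payoff is
$u_0=\sum_ip_i$. The mechanism is \emph{DSIC} if truthful bidding maximises
$u_i$ whatever the others bid. For a randomised mechanism, this refers to the
expected payoff.

\begin{definition}[Approximate core]\label{def:core}
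Let $\alpha\ge1$. An outcome is \emph{$\alpha$-core-stable} if $u_i\ge0$ for
all $i\in I$ and
\[
  u_0+\sum_{i\in S}u_i\ \ge\ \frac{w(S)}{\alpha}
  \qquad\text{for every }S\subseteq I.
\]
A mechanism is $\alpha$-core-stable on a class of bidders if its outcome under
truthful bidding is so at every profile from that class. For a randomised
mechanism, the conditions are imposed on expected payoffs.
\end{definition}

For $\alpha=1$ this is the core. The coalition $S=\emptyset$ excludes a
deficit, and $S=I$ guarantees a $1/\alpha$ fraction of the optimal welfare. The
error allowed for a coalition is proportional to its own value, so small
coalitions are protected as well as large ones.

\begin{example}[VCG has no finite factor]\label{ex:vcg}
We replicate the series example of \citet{CC2026}. The network is $1\to2\to3$,
with capacities $B$ and zero costs. There are $B$ bidders of each of the types
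$X=(1\to3)$, $Y=(1\to2)$ and $Z=(2\to3)$. Each wants one unit, of value $2$,
from its own inlet, so all are $B$-small. The optimum serves the types $Y$ and
$Z$ and has welfare $4B$. Without any one winner the optimum is $4B-2$, so all
VCG charges are zero. The auctioneer and the bidders of type $X$ receive
nothing, although they could obtain $2B$ together.
\end{example}

\section{The tiered auction}\label{sec:auction}

\subsection{The rule}

The auction has three parameters: a growth rate $\kappa\in(0,1]$, an integer
number of tiers $N\ge1$, and a bidder cap $\delta\in(0,1]$. Let
$\varphi:\R\to\R_{>0}$ be the piecewise-linear function that interpolates the
values
\[
  \varphi(1+k/N)=(1+\kappa)^k\qquad(k\in\Z).
\]
It is convex and increasing, and $\varphi(1)=1$. Define
\[
  \Phi(y)=\sum_{e\in E}\varphi(y_e),\qquad
  \theta=\kappa N,\qquad
  \theta'=\frac{\theta}{1+\kappa},\qquad
  \sigma=\frac{\ln m}{\theta'} .
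\]
On the piece that starts at $1+k/N$, the slope of $\varphi$ is
$\theta(1+\kappa)^k$. Hence, away from the breakpoints,
\begin{equation}\label{eq:logder}
  \theta'\le(\ln\varphi)'\le\theta .
\end{equation}
We always choose parameters with $\sigma\le1$, so that
$\Phi(0)\le me^{-\theta'}\le1$.

\begin{definition}[Tiered auction]\label{def:auction}
The \emph{range} of the tiered auction with parameters $(\kappa,N,\delta)$ is
\[
  \X=\Bigl\{(x_i)_{i\in I}:\ x_i\in[0,\delta]^E,\quad
       \Phi\Bigl(\sum_{i\in I}x_i\Bigr)\le1\Bigr\}.
\]
Using the reported functions $W_i$, the auction selects an $x\in\X$ that
maximises $\sum_iW_i(x_i)$. Bidder $j$ receives a delivery that attains
$W_j(x_j)$ and pays the capacity charge
\begin{equation}\label{eq:charge}
  p_j=\max_{x'\in\X}\sum_{i\ne j}W_i(x'_i)-\sum_{i\ne j}W_i(x_i).
\end{equation}
\end{definition}

The range is nonempty, compact and convex. Each of its points respects the
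capacities, since $\Phi(y)\le1$ implies $y\le\one$. To write the constraint
$\Phi(y)\le1$ linearly, introduce a variable $\xi_e$ for each arc, bound it
below by each of the $N$ affine pieces of $\varphi$ on $[0,1]$ evaluated at
$y_e$, and require $y\le\one$ and $\sum_e\xi_e\le1$. For rational parameters
the outcome is thus computed exactly by $|I|+1$ linear programs, of size
polynomial in the input and in $N$.

\begin{lemma}[Truthfulness]\label{lem:dsic}
The tiered auction is DSIC for bidders of any size. All charges are
nonnegative, and a truthful bidder has a nonnegative payoff.
\end{lemma}

\begin{proof}
Fix the other bidders' reports $W_i$, let $M_j$ be the maximum in
\eqref{eq:charge}, and let $W_j$ be the true function of bidder $j$. If $j$'s
report leads to $x\in\X$, its payoff is at most
$W_j(x_j)+\sum_{i\ne j}W_i(x_i)-M_j$. Neither $\X$ nor $M_j$ depends on this
report. A truthful report yields the maximum of the expression over $\X$, which
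is nonnegative because $W_j\ge0$. Taking $x'=x$ in \eqref{eq:charge} gives
$p_j\ge0$.
\end{proof}

\begin{remark}[Intuition]
In Example~\ref{ex:vcg}, a departing winner frees capacity on one arc, and a
loser who needs both arcs cannot use it. In the tiered auction, a departing
winner frees part of a single budget that can be spent on any arc. A coalition
could use that part to move some way towards its own preferred allocation, and
the winner pays for preventing the move. We show that these partial moves add
up to a whole one.
\end{remark}

\subsection{Perturbing the load}

If $\Phi(y)=1$, the numbers $\varphi(y_e)$ form a probability distribution on
$E$. We then write $\avg{g}=\sum_e\varphi(y_e)g_e$ for $g\in\R^E$. Functions of
vectors are applied componentwise.

\begin{lemma}\label{lem:perturb}
Let $y\ge0$ satisfy $\Phi(y)=1$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $\avg{\one-y}\le\sigma$.
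\item $\Phi(y+g-h)\le\avg{\exp(\theta g-\theta'h)}$ for all $g,h\in\Rp^E$.
\item If $h\in[0,1/N]^E$, $r\in[0,1]^E$ and $0\le\theta t\le1$, then
\[
  \ln\avg{\exp(\theta tr-\theta'h)}
  \le\theta\bigl[t(1+\theta t)\avg{r}-(1-2\kappa)\avg{h}\bigr].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $y_e\le1$, \eqref{eq:logder} gives
$\theta'(1-y_e)\le\ln(1/\varphi(y_e))$. The average of the right-hand side is
the entropy of a distribution on at most $m$ points, so it is at most $\ln m$.

(ii) By \eqref{eq:logder}, adding $g_e$ to the argument raises $\ln\varphi$ by
at most $\theta g_e$. Subtracting $h_e$ then lowers it by at least
$\theta'h_e$.

(iii) From $e^{-s}\le1/(1+s)$ for $s\ge0$ we get, for any $\bar h>0$,
\begin{equation}\label{eq:release}
  e^{-\theta'h_e}\le1-\frac{\theta'h_e}{1+\theta'\bar h}
  \qquad(0\le h_e\le\bar h).
\end{equation}
For $\bar h=1/N$ we have
$\theta'/(1+\theta'\bar h)=\theta/(1+2\kappa)\ge(1-2\kappa)\theta$. Convexity
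and $\theta t\le1$ give
$e^{\theta tr_e}\le1+r_e(e^{\theta t}-1)\le1+\theta t(1+\theta t)r_e$. Finally,
$ab\le a+b-1$ whenever $a\ge1\ge b$. Therefore
\[
  e^{\theta tr_e}e^{-\theta'h_e}
  \le1+\theta\bigl[t(1+\theta t)r_e-(1-2\kappa)h_e\bigr].
\]
Average over $e$ and use $\ln(1+s)\le s$.
\end{proof}

\subsection{Core stability}

The central step shows that a coalition cannot block at all if it is confined
to a fraction $\eta$ of the network and must observe the bidder cap.

\begin{proposition}[No blocking with reduced capacity]\label{prop:block}
Let the parameters satisfy one of the following conditions:
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item $\kappa=\eps\in(0,1/10]$, $N\ge\eps^{-2}\ln m$, $\delta=1/N$ and
$\eta=1-5\eps$;
\item $\kappa=1$, $N=\lceil4\ln m\rceil$, $\delta\in(0,1]$ and
$\eta=1/(8+2N\delta)$.
\end{enumerate}
Let $S\subseteq I$, and let the bundles $z_i\in[0,\delta]^E$ satisfy
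$\sum_{i\in S}z_i\le\eta\one$. Then the payoffs of the tiered auction under
truthful bidding satisfy
\[
  u_0+\sum_{i\in S}u_i\ \ge\ \sum_{i\in S}W_i(z_i).
\]
\end{proposition}

\begin{proof}
Let $x$ be the selected allocation, and put $y=\sum_{i\in I}x_i$ and
$x_S=\sum_{i\in S}x_i$. The charges of the members of $S$ cancel in
$u_0+\sum_{i\in S}u_i$, so the claim reads
\begin{equation}\label{eq:goal}
  \sum_{j\notin S}p_j\ \ge\ G:=\sum_{i\in S}\bigl(W_i(z_i)-W_i(x_i)\bigr).
\end{equation}
Charges are nonnegative, so we may assume that $G>0$.

For $t\in[0,1]$, let $x(t)$ give $(1-t)x_i+tz_i$ to each $i\in S$ and leave the
other bundles unchanged. This allocation observes the bidder cap, and its load
is at most $y+t(\eta\one-x_S)$. By concavity it raises the total net value of
$S$ by at least $tG$. Since $x$ is optimal, $x(t)\notin\X$ for $t>0$, and hence
\begin{equation}\label{eq:infeasible}
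  \Phi\bigl(y+t(\eta\one-x_S)\bigr)>1\qquad(0<t\le1).
\end{equation}
Letting $t\to0$ shows that $\Phi(y)=1$, so Lemma~\ref{lem:perturb} applies. Put
\[
  \beta=\sum_{j\notin S}\avg{x_j}\le1 .
\]
We show below that $\beta>0$, and that the numbers $t_j=\avg{x_j}/\beta$
satisfy
\begin{equation}\label{eq:step}
  \Phi\bigl(y-x_j+t_j(\eta\one-x_S)\bigr)\le1\qquad(j\notin S).
\end{equation}
Then $x(t_j)$, with the bundle of $j$ replaced by $0$, belongs to $\X$. Using
it in \eqref{eq:charge} gives $p_j\ge t_jG$. As $\sum_{j\notin S}t_j=1$, this
proves \eqref{eq:goal}.

\paragraph{Case (a)}
Here $\sigma\le1.1\eps$, $\theta\delta=\eps$ and
$\theta'(1-\eta)\ge4.5\eps\theta$. Put $r=\one-x_S\in[0,1]^E$, so that
$\eta\one-x_S=r-(1-\eta)\one$. By \eqref{eq:infeasible} and
Lemma~\ref{lem:perturb}(ii), the function
\[
  t\mapsto\avg{\exp(\theta tr-\theta't(1-\eta)\one)}
\]
exceeds $1$ on $(0,1]$. It equals $1$ at $t=0$, so its derivative there is
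nonnegative, which gives $\avg{r}\ge4.5\eps$. On the other hand,
Lemma~\ref{lem:perturb}(i) gives
\[
  \avg{r}=\avg{\one-y}+\beta\le1.1\eps+\beta .
\]
Thus $\beta\ge3.4\eps$, and $\theta t_j\le\theta\delta/\beta=\eps/\beta\le1$.
By parts (ii) and (iii) of Lemma~\ref{lem:perturb}, and since
$\avg{x_j}=t_j\beta$, the logarithm of the left-hand side of \eqref{eq:step} is
at most
\begin{multline*}
  \theta t_j\Bigl[\Bigl(1+\frac{\eps}{\beta}\Bigr)(1.1\eps+\beta)
      -(1-2\eps)\beta-4.5\eps\Bigr]\\
  =\theta t_j\eps\Bigl[2.1+\frac{1.1\eps}{\beta}+2\beta-4.5\Bigr]\le0 .
\end{multline*}
The last step uses $1.1\eps/\beta\le1/3$ and $\beta\le1$.

\paragraph{Case (b)}
Here $\theta=N$, $\theta'=N/2$ and $\sigma\le1/2$. Apply
Lemma~\ref{lem:perturb}(ii) to \eqref{eq:infeasible} with $g=t\eta\one$ and
$h=tx_S$. The derivative at $t=0$ now gives $\avg{x_S}\le2\eta$. Hence
\[
  \beta=\avg{y}-\avg{x_S}\ge\tfrac12-2\eta=\eta(2+N\delta)>0 .
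\]
Dropping the term $-t_jx_S$ can only increase the left-hand side of
\eqref{eq:step}. By Lemma~\ref{lem:perturb}(ii) and \eqref{eq:release} with
$\bar h=\delta$,
\[
  \ln\Phi(y-x_j+t_j\eta\one)
  \le Nt_j\eta-\frac{N\avg{x_j}}{2+N\delta}
  =Nt_j\Bigl(\eta-\frac{\beta}{2+N\delta}\Bigr)\le0 .
  \qedhere
\]
\end{proof}

\begin{theorem}[Truthful approximate core stability]\label{thm:upper}
Consider a network with at most $m$ arcs under the directed-arc convention. Let
$B\ge1$ be an integer and let $\eps\ge\sqrt{\ln m/B}$. There is a tiered
auction, with parameters depending only on $m$, $B$ and $\eps$, that is
$\alpha$-core-stable for $B$-small bidders with
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item $\alpha=1/(1-5\eps)$, provided that $\eps\le1/10$;
\item $\alpha=8+4\eps$, for any such $\eps$.
\end{enumerate}
In particular, a deterministic DSIC auction attains $\alpha\le1+74\eps$.
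\end{theorem}

\begin{proof}
Lemma~\ref{lem:dsic} gives DSIC and $u_i\ge0$. Fix $S$, and take an optimum $z$
of \eqref{eq:wdp} with $z_i\le\one/B$ for all $i$.

For (a), use the parameters $(\eps,B,1/B)$. Then
Proposition~\ref{prop:block}(a) applies to the bundles $z_i/\alpha$.

For (b), use $\kappa=1$, $N=\lceil4\ln m\rceil$ and $\delta=1/(\alpha B)$.
Since $m\ge2$, we have $N\le5.5\ln m$, and so
$2N\delta\le11\eps^2/\alpha\le4\eps$. Thus $\eta\ge1/\alpha$, and
Proposition~\ref{prop:block}(b) applies to the bundles $z_i/\alpha$.

In both cases \eqref{eq:scale} gives
$u_0+\sum_{i\in S}u_i\ge w(S)/\alpha$. Finally, $1/(1-5\eps)\le1+10\eps$ for
$\eps\le1/10$, and $8+4\eps\le1+74\eps$ for $\eps\ge1/10$.
\end{proof}

\begin{example}[The series network again]
In Example~\ref{ex:vcg}, let $\eps\le1/10$ and $B\ge\eps^{-2}\ln2$, and use the
parameters $(\eps,B,1/B)$. By convexity and symmetry, one optimum serves only
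the types $Y$ and $Z$ and has $\varphi(y_e)=1/2$ on both arcs. By
\eqref{eq:logder}, between $2$ and $1/\eps$ units remain unsold on each arc. If
a winner leaves, the other bidders of its type have enough unserved demand to
replace it. Every unit is therefore charged $2$. The revenue rises from $0$ to
at least $4B-4/\eps$, and the welfare loss is at most $4/\eps$.
\end{example}

\subsection{Revenue compared with dual pricing}\label{subsec:revenue}

Let $\lambda_e\ge0$ be the capacity multipliers in an optimal dual solution of
the WDP for $I$. \citet{CC2026} prove that dual pricing gives a core outcome in
which the auctioneer earns the \emph{congestion rent}
$\sum_e\lambda_e\bar q_e$. When bidders are somewhat smaller than
Theorem~\ref{thm:upper}(a) requires, almost all of this rent can be collected
truthfully.

\begin{theorem}[Revenue]\label{thm:revenue}
Let $0<\eps\le1/10$, and let all bidders be $B$-small with
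$B\ge2\eps^{-3}\ln m$. Put $N=\lceil\eps^{-3}\ln m\rceil$, and run the tiered
auction with parameters $(\eps,N,1/N)$ on the reduced capacities
$\bar q_e/(1+\eps)$. The auction is DSIC and $1/(1-6\eps)$-core-stable with
respect to the full capacities. Moreover,
\[
  u_0\ \ge\ (1-6\eps)\sum_{e\in E}\lambda_e\bar q_e
\]
for every optimal dual solution of the full-capacity WDP. In particular, $u_0$
is at least $1-6\eps$ times the minimum core revenue.
\end{theorem}

\begin{proof}
Measure all bundles as shares of the reduced capacities. The full supply is
then $(1+\eps)\one$. Since $(1+\eps)N\le B$, every coalition has a
full-capacity optimum $z$ with $z_i\le\delta\one$, where $\delta=1/N$.
Proposition~\ref{prop:block}(a) applies to $(1-6\eps)z$, because
$(1-6\eps)(1+\eps)\le1-5\eps$. With \eqref{eq:scale} and Lemma~\ref{lem:dsic},
this proves the first assertion.

Now let $z$ be such an optimum for $I$. Put
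$\ell_e=\lambda_e\bar q_e/(1+\eps)$ and $L=\sum_e\ell_e$, and assume that
$L>0$, as otherwise there is nothing to prove. By linear programming duality,
$z_i$ maximises $W_i(x)-\ell\cdot x$ over $x\ge0$, and
$\sum_iz_{i,e}=1+\eps$ whenever $\ell_e>0$. Let $x$ be the allocation selected
by the auction, with load $y\le\one$. Then
\begin{equation}\label{eq:gain}
  W_i(z_i)-W_i(x_i)\ge\ell\cdot(z_i-x_i)\qquad(i\in I).
\end{equation}
The right-hand sides sum to at least $\eps L>0$. Hence $\Phi(y)=1$, since
otherwise a small step from $x$ towards $z$ would be a feasible improvement.

Fix a bidder $j$. Give it nothing, and give $(1-t)x_i+tz_i$ to each $i\ne j$.
By concavity and \eqref{eq:gain}, these bidders together gain at least
$t(\eps-\delta)L$. Put $r=\one-y+x_j\in[0,1]^E$, so that
$\avg{r}\le\sigma+\delta$. The new load is at most $y-x_j+tr+t\eps\one$. Choose
\[
  t=t_j:=\frac{(1-2\eps)\avg{x_j}}{\eps+2\sigma+2\delta}
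   \le\frac{\delta}{\eps}=\frac1\theta\le1 .
\]
By Lemma~\ref{lem:perturb}, the value of $\ln\Phi$ at the new load is at most
\[
  \theta\bigl[t_j\eps+2t_j(\sigma+\delta)-(1-2\eps)\avg{x_j}\bigr]=0 .
\]
So the new allocation lies in $\X$, and $p_j\ge t_j(\eps-\delta)L$. Sum over
$j$, and use $\avg{y}\ge1-\sigma$, $\sigma\le1.1\eps^2$ and
$\delta\le0.15\eps^2$. This gives
\[
  \frac{u_0}{(1+\eps)L}
  \ge\frac{(1-2\eps)(1-0.11\eps)(1-0.15\eps)}{(1+2.5\eps)(1+\eps)}
  \ge1-6\eps .
  \qedhere
\]
\end{proof}

\subsection{Indivisible routes}\label{subsec:indiv}

Lemma~\ref{lem:dsic} and Proposition~\ref{prop:block} use only that the
functions $W_i$ are continuous, concave and nonnegative. They therefore apply
to lotteries over rigid bundles, such as train paths.

\begin{corollary}[Combinatorial auctions]\label{cor:indiv}
Consider $m\ge2$ indivisible goods with $B$ copies each. Bidder $i$ wants at
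most one copy of each good and has an arbitrary value $v_i(A)\ge0$ for each set
$A$ of goods, with $v_i(\emptyset)=0$. Let $w(S)$ be the largest total value of
an assignment to $S$. If $0<\eps\le1/10$ and $B\ge2\eps^{-2}\ln(m/\eps)$, there
is a randomised mechanism that never exceeds the supply and that is DSIC and
$1/(1-8\eps)$-core-stable in expectation.
\end{corollary}

\begin{proof}
Put $N=\lfloor(1-\eps)B\rfloor$, so that $N\ge(1-2\eps)B\ge\eps^{-2}\ln m$. Let
$W_i(x)$ be the largest expected value of a lottery over sets that contains
each good $e$ with probability at most $Nx_e$. Run the tiered auction with
parameters $(\eps,N,1/N)$. Independently for each bidder, draw a set from a
lottery that attains $W_i(x_i)$.

Call $i$ \emph{safe} if every good was drawn by fewer than $B$ other bidders.
The expected number of draws of a good is at most $(1-\eps)B$. By Bernstein's
inequality and a union bound, $i$ is safe with a probability
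$s_i\ge1-me^{-\eps^2B/2}\ge1-\eps$, and this event is independent of $i$'s own
draw. Give a safe bidder its set with probability $(1-\eps)/s_i$, and otherwise
give nothing. No good is then assigned more than $B$ times. Charge bidder $i$
the amount $(1-\eps)p_i$.

For every report, $i$ receives its lottery with probability exactly $1-\eps$.
All expected payoffs are thus those of the tiered auction multiplied by
$1-\eps$, and truthfulness is preserved. Given an optimal assignment for $S$,
let $z_i$ be $(1-5\eps)/B$ times the indicator vector of $i$'s set.
Proposition~\ref{prop:block}(a) bounds the expected payoff of $S$ and the
auctioneer below by $(1-\eps)(1-5\eps)(N/B)\,w(S)\ge(1-8\eps)\,w(S)$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

Given a distribution of the values, a mechanism is \emph{Bayesian incentive
compatible} if truthful bidding maximises each bidder's expected payoff,
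conditional on its own value, when the others bid truthfully. Every DSIC
mechanism has this property.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $m_0$ with the following property. For all
integers $B\ge1$ and $m\ge\max\{m_0,B^8\}$, there are a network with at most
$m$ arcs and zero costs, and $B$-small single-licence bidders with independent
and identically distributed values, such that every Bayesian incentive
compatible and $\alpha$-core-stable mechanism, randomised or not, has
\[
  \alpha\ \ge\ 1+\frac1{176}\sqrt{\frac{\ln m}{B}} .
\]
\end{theorem}

We divide the bidders into $T$ teams, each of which could fill the network
alone. An average team receives only a $1/T$ share of the bidders' information
rents, so stability requires these rents to be small. A mechanism can reduce
them only by favouring bidders with high values. In the network below, any such
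favouritism wastes so much capacity that it does not pay.

\subsection{A network with unique routes}

Let $T,D\ge2$ be integers, and put $R=TB$. Let
$\Gamma=\Z_{DR}\times\Z_{DR^2}$, and put $g_s=(s,s^2)\in\Gamma$ for
$s\in\{0,\dots,R-1\}$. The network has the following arcs, all of capacity $B$.
\begin{itemize}[leftmargin=1.4em]
\item For each $(k,a)\in\{1,\dots,D\}\times\Gamma$ there is an arc with its own
two endpoints, called the \emph{gate} $(k,a)$.
\item For each $k<D$, $a\in\Gamma$ and $s$, an arc leads from the head of gate
$(k,a)$ to the tail of gate $(k+1,a+g_s)$.
\item For each pair $(s,a)$ there is a bidder with its own inlet and its own
sink. One arc leads from the inlet to the tail of gate $(1,a)$, and one from
the head of gate $(D,a+(D-1)g_s)$ to the sink.
\end{itemize}
There are $R|\Gamma|$ bidders and $|\Gamma|(D+DR+R)\le3D^3R^4$ arcs. Each
bidder has one licence for one unit from its inlet, so it is $B$-small. Only
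its value $v_i$ is private.

\begin{lemma}\label{lem:routes}
Bidder $(s,a)$ has exactly one route, which passes through the gates
$(k,a+(k-1)g_s)$ for $1\le k\le D$. Each gate lies on exactly one route for
each $s$. Two different routes share at most one gate.
\end{lemma}

\begin{proof}
Suppose that a route of $(s,a)$ takes the steps $g_{s_1},\dots,g_{s_{D-1}}$.
Then $\sum_ks_k\equiv(D-1)s$ modulo $DR$, and $\sum_ks_k^2\equiv(D-1)s^2$
modulo $DR^2$. In each congruence both sides are nonnegative and smaller than
the modulus, so they are equal. It follows that $\sum_k(s_k-s)^2=0$. This
proves the first claim, and the second follows from it. Different routes with
the same $s$ have no common gate. If routes with $s\ne s'$ met in two layers
$k\ne k'$, then $DR$ would divide $(k-k')(s-s')$. This number is nonzero and
smaller than $DR$ in absolute value.
\end{proof}

For $1\le\tau\le T$, let the \emph{team} $S_\tau$ consist of the bidders
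$(s,a)$ with $(\tau-1)B\le s<\tau B$. A team has $B$ routes through each gate
and at most one through any other arc. Hence
\begin{equation}\label{eq:team}
  w(S_\tau)=\sum_{i\in S_\tau}v_i .
\end{equation}

\subsection{Bounding the payoff of an average team}

\begin{lemma}\label{lem:virtual}
Let the values be independent copies of a random variable $v$ with support
$[1,H]$. Suppose that a bounded measurable function $\psi:[1,H]\to\R_{>0}$
satisfies
\begin{equation}\label{eq:psi}
  \Ex[vX(v)]-\Bigl(1-\frac1T\Bigr)\int_1^HX(s)\Pr[v>s]\,ds=\Ex[\psi(v)X(v)]
\end{equation}
for all measurable $X:[1,H]\to[0,1]$. Put $\bar\psi=\Ex\,\psi(v)$ and
$\chi=\Ex[\psi(v)^2]/\bar\psi^2$. Then every Bayesian incentive compatible and
$\alpha$-core-stable mechanism on this network has
\[
  \alpha\ \ge\ \frac{\Ex\,v}{\bar\psi\,\bigl(1+T\sqrt{\chi^R/D}\bigr)} .
\]
\end{lemma}

\begin{proof}
Let $d_i\in[0,1]$ be the quantity delivered to $i$, and write
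$\psi_i=\psi(v_i)$. Let $X_i(s)$ and $U_i(s)$ be the expectations of $d_i$ and
$u_i$ given $v_i=s$. Incentive compatibility says that
$U_i(s')\ge U_i(s)+(s'-s)X_i(s)$ for all $s,s'$. Hence
$U_i(s)=U_i(1)+\int_1^sX_i$. Since $U_i(1)\ge0$, we get
$\Ex\,u_i\ge\int_1^HX_i(s)\Pr[v>s]\,ds$.

Average the stability inequalities of the $T$ teams. By \eqref{eq:team},
\eqref{eq:psi} and the identity $u_0+\sum_iu_i=\sum_iv_id_i$,
\begin{equation}\label{eq:avgteam}
\begin{aligned}
  \frac{B|\Gamma|\,\Ex\,v}{\alpha}
  &\le\Ex\Bigl[u_0+\frac1T\sum_iu_i\Bigr]\\
  &=\Ex\Bigl[\sum_iv_id_i-\Bigl(1-\frac1T\Bigr)\sum_iu_i\Bigr]
  \le\Ex\sum_i\psi_id_i .
\end{aligned}
\end{equation}

We bound the last sum by pricing the gates. For a gate $e$, let $I_e$ be the
set of the $R$ bidders whose routes use it, and put
\[
  \lambda_e=\frac{\bar\psi}{D}\prod_{j\in I_e}\frac{\psi_j}{\bar\psi},
  \qquad
  \Lambda_i=\sum_{e:\,i\in I_e}\lambda_e .
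\]
Routes are unique, so feasibility forces $\sum_{i\in I_e}d_i\le B$. Therefore
\begin{equation}\label{eq:dual}
  \sum_i\psi_id_i\le B\sum_e\lambda_e+\sum_i[\psi_i-\Lambda_i]_+ .
\end{equation}
There are $D|\Gamma|$ gates and $\Ex\,\lambda_e=\bar\psi/D$, so the first term
has expectation $B|\Gamma|\bar\psi$.

For the second term, write $\Lambda_i=\psi_iY_i$. Here $Y_i$ is the average,
over the $D$ gates $e$ of $i$'s route, of the products
$\prod_{j\in I_e\setminus\{i\}}\psi_j/\bar\psi$. By Lemma~\ref{lem:routes} the
sets $I_e\setminus\{i\}$ are pairwise disjoint. So the products are independent
of each other and of $\psi_i$. Each has mean $1$ and second moment
$\chi^{R-1}\le\chi^R$. Consequently,
\[
  \Ex[\psi_i-\Lambda_i]_+=\bar\psi\,\Ex[1-Y_i]_+
  \le\bar\psi\sqrt{\operatorname{Var}Y_i}\le\bar\psi\sqrt{\chi^R/D}.
\]
There are $TB|\Gamma|$ bidders. Thus the right-hand side of \eqref{eq:dual} has
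expectation at most $B|\Gamma|\bar\psi(1+T\sqrt{\chi^R/D})$, and
\eqref{eq:avgteam} gives the claim.
\end{proof}

\subsection{Choice of the value distribution}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\eps=\sqrt{\ln m/B}$, and assume that $m\ge3$.

\paragraph{The case $\eps\le16$}
Take $T=2$ and $\gamma=\min\{1,\eps/4\}$, so that $\gamma\ge\eps/16$. Let $v$
be uniform on $[1,1+\gamma]$. Then \eqref{eq:psi} holds with
$\psi(v)=v-(1+\gamma-v)/2>0$, and
\[
  \Ex\,v=1+\frac\gamma2,\qquad\bar\psi=1+\frac\gamma4,\qquad
  \chi\le1+\operatorname{Var}\psi(v)=1+\frac{3\gamma^2}{16}.
\]
Since $R=2B$, we have $\chi^R\le e^{3B\gamma^2/8}\le m^{3/128}$. Choose
$D=\lceil400\gamma^{-2}m^{3/128}\rceil$. Then $T\sqrt{\chi^R/D}\le\gamma/10$,
and Lemma~\ref{lem:virtual} gives
\[
  \alpha\ge\frac{1+\gamma/2}{(1+\gamma/4)(1+\gamma/10)}
  \ge\frac{1+\gamma/5}{1+\gamma/10}\ge1+\frac\gamma{11}\ge1+\frac\eps{176}.
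\]
As $\gamma^{-2}\le16B$ and $B\le m^{1/8}$, the number of arcs is at most
\[
  3D^3R^4=O(B^7m^{9/128})=O(m^{121/128}).
\]

\paragraph{The case $\eps>16$}
Take $T=\lfloor\eps/2\rfloor$ and $H=e^T$. Let $v$ have density $1/s^2$ on
$[1,H)$ and an atom of mass $1/H$ at $H$. Then $\Pr[v>s]=1/s$ on $[1,H)$, and
the left-hand side of \eqref{eq:psi} equals
$\frac1T\int_1^HX(s)s^{-1}ds+X(H)$. So \eqref{eq:psi} holds with $\psi(v)=v/T$
for $v<H$ and $\psi(H)=H$. We obtain
\[
  \Ex\,v=1+T,\qquad\bar\psi=2,\qquad\chi\le H/\bar\psi\le e^T .
\]
Since $T^2B\le(\ln m)/4$, we have $\chi^R\le m^{1/4}$. Choose
$D=\lceil T^2m^{1/4}\rceil$. Lemma~\ref{lem:virtual} gives
\[
  \alpha\ge\frac{1+T}{4}\ge\frac\eps8\ge1+\frac\eps{16}.
\]
Both $T^2$ and $R$ are at most $\ln m$, so there are $O(m^{3/4}\ln^7m)$ arcs.

In both cases the implied constants are absolute. The network therefore has at
most $m$ arcs once $m$ exceeds an absolute constant $m_0$.
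\end{proof}

\begin{corollary}[The optimal factor]\label{cor:main}
Let $\alpha^*(m,B)$ be the infimum of the numbers $\alpha$ such that, under the
directed-arc convention, every network with at most $m$ arcs has a DSIC
mechanism that is $\alpha$-core-stable for $B$-small bidders. If
$m\ge\max\{m_0,B^8\}$, then
\[
  1+\frac1{176}\sqrt{\frac{\ln m}{B}}\ \le\ \alpha^*(m,B)\ \le\
  1+74\sqrt{\frac{\ln m}{B}} .
\]
The bounds hold whether or not randomised mechanisms are admitted.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section{Counter-directed flows under netting}\label{sec:netting}

Under the netting convention of \citet{CC2026}, the capacity constraint and the
transfer cost of a pipe both apply to its net flow. Two shippers who move gas
in opposite directions may then need each other in the same way as a buyer and
a seller do. Definition~\ref{def:core} is unchanged, with $w(S)$ computed under
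netting, and $u_0$ is what the auctioneer keeps after source and transfer costs
have been paid.

\begin{proposition}[No finite factor under netting]\label{prop:netting}
For every $B\ge1$ there is a market under netting, with one pipe of capacity
$B$ in each direction and two bidders who want one unit each, in which no DSIC
mechanism, randomised or not, is $\alpha$-core-stable for any finite $\alpha$.
\end{proposition}

\begin{proof}
The bidders ship in opposite directions from dedicated sources of price $1$,
and the transfer cost is $1$ per unit of net flow. Their values lie in $[0,2]$.
Put $a_i=v_i-1\in[-1,1]$. Deliveries $d_1,d_2\in[0,1]$ yield the welfare
\begin{equation}\label{eq:netwelfare}
  a_1d_1+a_2d_2-|d_1-d_2|\le(a_1+a_2)\min\{d_1,d_2\},
\end{equation}
so $w(I)=[a_1+a_2]_+$.

Suppose that such a mechanism exists, and let $\Omega(a)$ be its expected
welfare. Let $\rho$ be the infimum of $\Omega(a)/(a_1+a_2)$ over the profiles
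with $a_1+a_2>0$. Stability for $S=I$ gives $1/\alpha\le\rho\le1$. By
\eqref{eq:netwelfare}, each bidder's expected delivery $\bar d_i(a)$ is at
least $\rho$ at all these profiles. The envelope identity used in
Lemma~\ref{lem:virtual} now holds for each fixed $a_2$. Hence, for
$a_1+a_2>0$, the expected payoffs satisfy
\[
  u_1(a)=u_1(-a_2,a_2)+\int_{-a_2}^{a_1}\bar d_1(s,a_2)\,ds\ge\rho(a_1+a_2).
\]
The same bound holds for $u_2$, and stability for $S=\emptyset$ gives
$u_0\ge0$. So $\Omega(a)=u_0+u_1+u_2\ge2\rho(a_1+a_2)$. Taking the infimum
yields $\rho\ge2\rho$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:discussion}

The tiered auction obtains stability by withholding capacity. Some loss of
efficiency cannot be avoided. An efficient DSIC mechanism with nonnegative
bidder payoffs charges no more than VCG does, so it cannot raise positive
revenue in Example~\ref{ex:vcg}. The loss is at most a $5\eps$ fraction of the
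welfare in Theorem~\ref{thm:upper}(a), but it can be large in part (b). A
regulator who accepts lotteries can run the tiered auction with probability
$\pi>0$ and ordinary VCG otherwise. This keeps at least $1-\pi$ of the optimal
welfare and is $(\alpha/\pi)$-core-stable in expectation.

The choice of capacity convention has strong consequences for incentives.
Netting weakly increases the attainable welfare. With separate booking,
however, the best truthful stability factor tends to $1$ as bidders become
small, whereas under netting it can stay infinite.

Our results concern orders of magnitude. We have not optimised the constants,
and the threshold $m_0$ given by the proof is very large. The near-exact
guarantee of Theorem~\ref{thm:upper}(a) requires $B\ge100\ln m$, which is more
plausible for bandwidth markets than for gas markets with a few dominant
importers. The caps apply per bidder, and we make no claim about collusion or
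bidding under several names.

\section{Conclusion and future work}\label{sec:conclusion}

Without source indifference, VCG can be arbitrarily far from the core. Under
the directed-arc convention, bidder caps and one extra constraint reduce this
distance to a factor $1+O(\sqrt{\ln m/B})$ for $B$-small bidders, while the
auction stays deterministic, exactly truthful and solvable by linear
programming. For sufficiently large $m\ge B^8$, no incentive compatible
mechanism achieves a better order.

\subsection{Future work}

Four questions remain open. First, we do not know the optimal factor when $m$
is small compared with $B$, for example on a fixed network as $B\to\infty$.
Second, the hard networks have long routes, and it may be possible to replace
$m$ in the upper bound by the maximum route length. Third, we do not know
whether the dependence on $\eps^{-3}$ in Theorem~\ref{thm:revenue} is
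necessary. Finally, Proposition~\ref{prop:netting} relies on a positive
transfer cost. It leaves open the case of netting with zero transfer costs and
small bidders, and the related case of electricity networks.

\end{document}
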